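# Optimal Complexity of a Parameter-Free Conjugate Gradient Method for Nonsmooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Fang and Cao damp the Fletcher–Reeves parameter by a factor that stays away from one. We ask how much damping is right when the objective is not smooth. For their method we find the exact threshold below which it can stall at a nonstationary point. We then propose a Fletcher–Reeves method that chooses its own restarts and uses no constant of the problem. On every convex function with a minimizer, and for all convex growth functions at once, it attains the evaluation bound of Polyak's method without knowing the optimal value. The loss is an absolute constant factor and an additive logarithm of the scale of the first trial step. For each growth function of moderate slope, and small enough accuracy, we prove a matching lower bound for deterministic methods in high dimension. On a bounded level set, the restart rule gives the corresponding iteration bound with the strong Wolfe line search.

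**Keywords:** *conjugate gradient method, nonsmooth optimization, strong Wolfe line search, restart, optimal complexity.*

## 1. Introduction

Methods that store only a few vectors are attractive for large problems, and many such problems are not differentiable. We consider

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is locally Lipschitz, with Clarke subdifferential $\partial f$ [1]. Given subgradients $g_k\in\partial f(y_k)$, the damped Fletcher–Reeves directions are

$$d_1=-g_1,\qquad d_k=-g_k+\theta_k\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}. \tag{2}$$

The choice $\theta_k=1$ is the Fletcher–Reeves method [2], and $\theta_k=0$ is a restart. Usually $y_{k+1}=y_k+\alpha_kd_k$ is found by the strong Wolfe line search

$$f(y_{k+1})-f(y_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{3}$$

where $0<\delta<\sigma<1$. With $r_k=-g_k^Td_k/\|g_k\|^2$, the method of Li, Fang and Cao [3] is

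$$\theta_k=\Theta(r_{k-1}),\qquad \Theta(r)=\frac{\mu-\lambda}{1+\mu+\mu r},\qquad 0\le\lambda<\mu. \tag{4}$$

They prove $\liminf\|g_k\|=0$ when the gradient is Lipschitz, the level set is bounded and $\sigma<1/2$. Their proof bounds $\theta_k$ by one and follows Al-Baali [4]. It therefore does not show what the damping does or how to choose it.

For nonsmooth functions this choice decides whether the method converges. Steepest descent can stall at a nonstationary point, as Wolfe [5] and Asl and Overton [6] showed. Theorem 5 gives the exact threshold for (4). Roughly, the memory $1/(1-\theta_k)$ must be of the order of the squared ratio between the longest and the shortest subgradient. This ratio is unknown and changes during the run. Our main result is that, for convex $f$, the right memory can be learned at the price of a constant factor.

Let $f$ be convex, with minimum $f^*$ and solution set $X^*$. Let $R$ be the initial distance to $X^*$, let $G$ bound the subgradients, and suppose that $f(x)-f^*\ge\omega(\operatorname{dist}(x,X^*))$ for a convex growth function $\omega$. Assumption A below makes this precise. Put

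$$\Phi(\varepsilon)=\int_0^R\frac{2G^2s}{\max\{\omega(s),\varepsilon\}^2}\,ds. \tag{5}$$

Three familiar cases are the following.

| Growth $\omega(s)$ | $\Phi(\varepsilon)$ |
|---|---|
| $0$ | $G^2R^2/\varepsilon^2$ |
| $\gamma s^p$, $p>1$ | at most $\frac{p}{p-1}G^2\gamma^{-2/p}\varepsilon^{2/p-2}$ |
| $\gamma s$, with $\varepsilon\le\gamma R$ | $(G/\gamma)^2\,(1+2\ln(\gamma R/\varepsilon))$ |

Polyak's method [7] reaches accuracy $\varepsilon$ within $\Phi(\varepsilon)$ steps, but it needs $f^*$. Restarted methods do as well for power growth with known constants [8]. Without this information, the following results are the closest.

- Hazan and Kakade [9], Roulet and d'Aspremont [10], Renegar and Grimmer [11], Díaz and Grimmer [12], and Adcock, Colbrook and Neyra-Nesterenko [13] search over the unknown quantities and pay logarithmic factors.
- The doubling schemes [14, 15] treat power growth. Their inputs include $G$, a bound on the initial error and the target accuracy.
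- Zhang and Sra [16] adapt a bundle-level method to an unknown modulus of quadratic growth.
- For $\omega=0$, Carmon and Hinder [17] lose a doubly logarithmic factor. Drori and Taylor [18] lose nothing, but use exact line searches.

Our Algorithm 1 is given only $x_1$ and an arbitrary trial step $\tau>0$. For every $\omega$ satisfied by $f$ and every $0<\varepsilon<f(x_1)-f^*$, it needs at most

$$C\left(\Phi(\varepsilon)+\Big|\log_2\frac{\tau}{f(x_1)-f^*}\Big|\right)$$

function and subgradient evaluations, including those of the line search. The constant $C$ is absolute. We know of no earlier method that attains this for all $\omega$ without $f^*$. The constant from our proof is large, and we make no claim about numerical performance.

Several ingredients are borrowed. Updating the direction while the base point stays fixed comes from Wolfe's conjugate subgradient method [5]. Theorem 1 combines the perceptron argument [19] with a monotonicity that underlies Renegar's radial method [20]. Doubling a restart length from observed decreases appears for smooth problems in [21]. The use of powers of two in (7) is inspired by [22], and the lower bound uses a resisting oracle [23]. The main new step is the restart rule and its analysis in Lemma 1.

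Section 2 gives the algorithms and the basic property of a cycle. Section 3 proves convergence and the complexity bounds. Section 4 proves the lower bound, and Section 5 treats the damping (4).

## 2. Algorithm

Put $u_k=d_k/\|g_k\|^2$. Then (2) becomes

$$u_k=\theta_ku_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad r_k=-g_k^Tu_k. \tag{6}$$

Our algorithms use $\theta_k\in\{0,1\}$. The iterations from one restart to the next form a *cycle*. Iterations are numbered $k=1,2,\dots$ through the whole run. Cycle $i$ starts at $x_i$, has $T_i$ iterations, and returns a point $x_{i+1}$ and a number $E_i$. If the cycle is long enough, $E_i$ will be an upper bound on $f(x_i)-f^*$.

Let $p(m)$ be the largest power of two dividing $m$, and define

$$P=\{4m^2+j:\ m\ge1,\ 0\le j<p(m)^2\}. \tag{7}$$

**Restart rule.** Say that $x_i$ *refutes* an earlier cycle $l$ if $f(x_l)-f(x_i)>E_l$. Let $L_i$ be twice the greatest length of a cycle refuted by $x_i$, or $L_i=1$ if there is none. Cycle $i$ ends with the first iteration $k\notin P$ at which it has at least $L_i$ iterations.

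A refutation proves that a cycle was too short. The set $P$ forces occasional long cycles, so that refutations are found.

With $M=\sqrt N/2$ we have

$$|P\cap[1,N]|\le\sum_{m\le M}p(m)^2\le\sum_{2^l\le M}4^l\frac M{2^l}\le2M^2=\frac N2. \tag{8}$$

Hence every cycle is finite. Also, cycle $i$ has at most $L_i$ iterations outside $P$.

**Algorithm 1:**

Step 1. Choose $x_1\in R^n$ and $\tau>0$. Set $t:=\tau$, $y_1:=x_1$ and $i:=k:=1$.

Step 2. Compute any $g_k\in\partial f(y_k)$. If $g_k=0$, stop.

Step 3. Compute $d_k$ by (2), with $\theta_k=0$ in the first iteration of a cycle and $\theta_k=1$ otherwise.

Step 4. While $f(x_i+tu_k)\le f(x_i)-t$, call the point $x_i+tu_k$ a *success* and set $t:=2t$.

Step 5. If the restart rule does not end the cycle, set $y_{k+1}:=x_i+tu_k$ and go to Step 7.

Step 6. Let $x_{i+1}$ be the last but one success of the cycle, or $x_i$ if there were fewer than two. Set $E_i:=2t$, $t:=t/4$, $y_{k+1}:=x_{i+1}$ and $i:=i+1$.

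Step 7. Set $k:=k+1$ and go to Step 2.

The method stores a fixed number of vectors, and two scalars per completed cycle. Step 4 is finite when $f$ is bounded below. We write

$$\Delta_i=f(x_i)-f^*,\qquad D_i=f(x_i)-f(x_{i+1})\ge0,$$

and put $E_0=8\tau$ for Algorithm 1.

**Theorem 1** Let $f$ be convex with $X^*\ne\emptyset$. Every completed cycle of Algorithm 1 has the following properties.

(a) $E_i\le\max\{8D_i,E_{i-1}/2\}$.

(b) $\|x_{i+1}-z\|\le\|x_i-z\|$ for all $z\in X^*$.

(c) If $E_i<\Delta_i$, then $\|y_k-z\|\le\|x_i-z\|$ for all $z\in X^*$ and all iterations $k$ of the cycle, and

$$\sum_{k\text{ in cycle }i}\frac1{\|g_k\|^2}\le\frac{4\operatorname{dist}(x_i,X^*)^2}{\Delta_i^2}.$$

**Proof** During the cycle, $t$ grows from $E_{i-1}/8$ to $E_i/2$. With at most one success, this gives $E_i\le E_{i-1}/2$. Otherwise $x_{i+1}$ is a success with $t=E_i/8$, so $D_i\ge E_i/8$. This proves (a).

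If $\Delta_i=0$, there is no success and nothing more to prove. Let $\Delta_i>0$, fix $z\in X^*$, and put $q=2(z-x_i)/\Delta_i$. By convexity,

$$f(x_i+tq)\le f(x_i)-2t\qquad\text{for }0<t\le\Delta_i/2.$$

The same $q$ serves for all these $t$. This is why the direction can be kept when $t$ is doubled.

In the first iteration of the cycle, read $u_{k-1}$ as $0$. At the start of each iteration we then have $y_k=x_i+tu_{k-1}$ and $f(y_k)>f(x_i)-t$. If $t\le\Delta_i/2$ at that moment, then

$$t\,g_k^T(q-u_{k-1})\le f(x_i+tq)-f(y_k)<-t.$$

By (6),

$$\|u_k-q\|^2\le\|u_{k-1}-q\|^2-\frac1{\|g_k\|^2}. \tag{9}$$

Thus, as long as $t\le\Delta_i/2$, the current vector $u$ satisfies $\|u-q\|\le\|q\|$, and

$$\|x_i+tu-z\|\le\Big(1-\frac{2t}{\Delta_i}\Big)\|x_i-z\|+t\|q\|=\|x_i-z\|. \tag{10}$$

If there are at least two successes, the last one shows that $E_i/4\le\Delta_i$. So $x_{i+1}$ was obtained with $t=E_i/8\le\Delta_i/2$, and (10) gives (b). With fewer successes, (b) is trivial.

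If $E_i<\Delta_i$, then $t\le\Delta_i/2$ throughout the cycle. Now (10) and the sum of (9), with $z$ nearest to $x_i$, give (c). ∎

The restart rule can also be used with the usual line search. For nonsmooth $f$, we read (3) as a condition on the pair $\alpha_k\ge0$, $g_{k+1}\in\partial f(y_{k+1})$.

Such a pair exists if $f$ is locally Lipschitz and bounded below, and $g_k^Td_k<0$. Indeed, let $\alpha_k$ minimize $f(y_k+\alpha d_k)-\delta\alpha g_k^Td_k$ over $\alpha\ge0$. If $\alpha_k>0$, the chain rule [1] gives a subgradient with $g_{k+1}^Td_k=\delta g_k^Td_k$. If $\alpha_k=0$, some $g\in\partial f(y_k)$ has $g^Td_k\ge\delta g_k^Td_k$, and a convex combination of $g$ and $g_k$ gives equality.

**Algorithm 2:**

Step 1. Choose $x_1$ and $0<\delta<\sigma<1/2$. Put $\underline r=(1-2\sigma)/(1-\sigma)$, $K=2+12/(\delta\underline r)$, $E_0=0$ and $i:=1$.

Step 2. Restart at $x_i$ and run the Fletcher–Reeves method with the line search (3) until the restart rule ends the cycle. Stop if a zero subgradient is met.

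Step 3. Let $x_{i+1}$ be the last point reached. Set $E_i:=KD_i$ and $i:=i+1$, and go to Step 2.

## 3. Global Convergence

For Algorithm 1, let $\Omega$ be the closed ball through $x_1$ centered at the minimizer nearest to $x_1$. For Algorithm 2, let $\Omega=\{x:f(x)\le f(x_1)\}$.

**Assumption A**

(1) The function $f:R^n\to R$ is convex, $X^*\ne\emptyset$, $x_1\notin X^*$, and $\Omega$ is bounded.

(2) $R=\max_{x\in\Omega}\operatorname{dist}(x,X^*)$, and all subgradients at points of $\Omega$ have norm at most $G$.

(3) The function $\omega:[0,\infty)\to[0,\infty)$ is convex, $\omega(0)=0$, and $f(x)-f^*\ge\omega(\operatorname{dist}(x,X^*))$ on $\Omega$.

A finite $G$ always exists, and $\omega=0$ is allowed. For Algorithm 1, $\Omega$ is automatically bounded and $R=\operatorname{dist}(x_1,X^*)$.

The first lemma says that the restart rule does as well, up to a constant, as one that knows the necessary cycle length at every accuracy.

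**Lemma 1** Let $K\ge1$, and let $H$ be positive and nonincreasing on $(0,\infty)$. Suppose that a method uses the restart rule, that $E_0\ge0$, and that every completed cycle satisfies $D_i\ge0$ and

$$0\le E_i\le\max\{KD_i,E_{i-1}/2\}, \tag{11}$$

$$E_i<\Delta_i\ \Longrightarrow\ T_i\le H(\Delta_i). \tag{12}$$

Let $0<\varepsilon<\Delta_1$ and $J=\lceil\log_2(\max\{\Delta_1,E_0/K\}/\varepsilon)\rceil$. Then the method stops, or produces $x_i$ with $\Delta_i\le\varepsilon$, within

$$C_K\Big(J+\sum_{j=0}^{J-1}H(2^j\varepsilon)\Big)$$

iterations, where $C_K$ depends only on $K$.

**Proof** Put $V_i=\max\{\Delta_i,E_{i-1}/K\}$. By (11) and $D_i\le\Delta_i$,

$$V_{i+1}\le\max\{\Delta_i,V_i/2\}\le V_i. \tag{13}$$

Suppose that $x_i$ refutes cycle $l$. Then $E_l<\Delta_l$, so $T_l\le H(\Delta_l)$. Also $V_i\le V_{l+1}\le\Delta_l$, by the definition of $V_{l+1}$. Therefore

$$L_i\le1+2H(V_i). \tag{14}$$

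Take any finite initial sequence of completed cycles with $V_i>\varepsilon$, and let $N$ be its total number of iterations. Divide it into the levels

$$I_j=\{i:\ h_j<V_i\le2h_j\},\qquad h_j=2^j\varepsilon,\qquad 0\le j<J.$$

Each level consists of consecutive cycles. Call $i\in I_j$ *misleading* if $\Delta_i>h_j$ and $E_i\le h_j/2$.

(1) *Each level has at most $Q=12K+1$ cycles that are not misleading.*

Let $a$ be the first index of $I_j$. Then $\sum_{I_j}D_i\le\Delta_a\le2h_j$ and $E_{a-1}\le2Kh_j$. Summing (11) gives

$$\sum_{I_j}E_i\le2Kh_j+Kh_j+\frac12\sum_{I_j}E_i.$$

So $\sum_{I_j}E_i\le6Kh_j$, and at most $12K$ cycles have $E_i>h_j/2$. A cycle with $\Delta_i\le h_j$ is the last of its level by (13). This proves the claim.

By (14), the number of iterations that lie outside $P$ and in cycles that are not misleading is at most

$$A=Q\sum_{j=0}^{J-1}\big(1+2H(h_j)\big).$$

(2) *The lengths of misleading cycles grow geometrically.*

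For each level that has a misleading cycle, let $M_j$ be the greatest length of one. By (12), $M_j\le H(\varepsilon)$.

Let $i\in I_j$ be misleading, and let $i'\in I_{j'}$ with $j'\le j-2$. Then $i'>i$ and $\Delta_{i'}\le h_j/2$, so

$$f(x_i)-f(x_{i'})>h_j/2\ge E_i.$$

Hence $x_{i'}$ refutes cycle $i$, and $T_{i'}\ge2T_i$. It follows that $M_{j'}\ge2M_j$ whenever both are defined. Summing over even and odd $j$ separately, we get

$$\sum_j\sqrt{M_j}\le\frac{2\sqrt{H(\varepsilon)}}{1-2^{-1/2}}\le7\sqrt{H(\varepsilon)}. \tag{15}$$

(3) *The misleading cycles of $I_j$ contain at most $24(Q+1)\sqrt{NM_j}$ iterations.*

By part (1), they form at most $Q+1$ runs of consecutive cycles. Let $w$ be the least power of two with $w^2>M_j$, so that $w\le2\sqrt{M_j}$. For every integer $\nu\ge1$, the cycle containing iteration $4(\nu w)^2$ has length at least $p(\nu w)^2\ge w^2>M_j$, by (7). Thus no run contains such an iteration.

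Each run therefore lies strictly between $4(\nu w)^2$ and $4((\nu+1)w)^2$ for some $\nu\ge0$ with $2\nu w\le\sqrt N$. Since $M_j\le N$, its length is at most

$$4w^2(2\nu+1)\le4w\sqrt N+4w^2\le24\sqrt{NM_j}.$$

(4) *Conclusion.* Combining (8), (15) and parts (1) and (3), we obtain

$$N\le\frac N2+A+168(Q+1)\sqrt{NH(\varepsilon)}.$$

Hence

$$N\le\max\{4A,\ 672^2(Q+1)^2H(\varepsilon)\}.$$

In particular, only finitely many completed cycles have $V_i>\varepsilon$, and we may let $N$ count all of them. Either the next point has $\Delta_i\le V_i\le\varepsilon$, or the method stops during the next cycle. In the second case, (8) and (14) show that the total number $N'$ of iterations satisfies $N'\le N'/2+N+1+2H(\varepsilon)$. The bound follows in both cases. ∎

**Lemma 2** Let Assumption A hold, and put $\rho(h)=\max\{s\in[0,R]:\omega(s)\le h\}$. Then $\rho(h)/h$ is positive and nonincreasing for $h>0$. For $0<\varepsilon<\Delta_1$,

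$$\sum_{j\ge0}\frac{G^2\rho(2^j\varepsilon)^2}{(2^j\varepsilon)^2}\le\frac43\Phi(\varepsilon),\qquad 1+\log_2\frac{\Delta_1}{\varepsilon}\le\Phi(\varepsilon).$$

**Proof** For $0<a\le1$, convexity gives $\omega(as)\le a\omega(s)$. Hence $\rho>0$ and $\rho(ah)\ge a\rho(h)$. The sum equals

$$\int_0^R2G^2s\sum_{j\ge0:\ 2^j\varepsilon\ge\omega(s)}(2^j\varepsilon)^{-2}\,ds,$$

and the inner geometric series is at most $\frac43\max\{\omega(s),\varepsilon\}^{-2}$.

On $\Omega$ we have $f(x)-f^*\le G\operatorname{dist}(x,X^*)$. Thus $\Delta_1\le GR$ and $\omega(R)\le GR$, so $\omega(s)\le Gs$ on $[0,R]$. Inserting this in (5) gives $\Phi(\varepsilon)\ge1+2\ln(GR/\varepsilon)$, which implies the last inequality. ∎

**Theorem 2** Let Assumption A hold. There is an absolute constant $C$ such that, for every $0<\varepsilon<\Delta_1$, Algorithm 1 stops at a minimizer or produces $x_i$ with $f(x_i)-f^*\le\varepsilon$ after at most

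$$C\big(\Phi(\varepsilon)+|\log_2(\tau/\Delta_1)|\big) \tag{16}$$

function and subgradient evaluations. If it never stops, $\{x_i\}$ converges to a minimizer.

**Proof** By Theorem 1(b), all $x_i$ lie in $\Omega$, so $\operatorname{dist}(x_i,X^*)\le\rho(\Delta_i)$. If $E_i<\Delta_i$, Theorem 1(c) places all $y_k$ of the cycle in $\Omega$ and gives

$$T_i\le H(\Delta_i),\qquad H(h)=4G^2\rho(h)^2/h^2.$$

By Theorem 1(a), Lemma 1 applies with $K=8$ and $E_0/K=\tau$. Lemma 2 then bounds the number $N$ of iterations by an expression of the form (16).

Each iteration uses one subgradient and at most one unsuccessful trial. It remains to bound the number $S$ of successes. A success requires $t\le\Delta_1$, so $t\le\max\{\tau,2\Delta_1\}$ at all times. After $N$ iterations, $t\ge\tau2^S4^{-N}$. Therefore

$$S\le2N+1+|\log_2(\tau/\Delta_1)|,$$

which proves (16).

If the method never stops, then $f(x_i)\to f^*$. The bounded sequence $\{x_i\}$ has a cluster point $z\in X^*$, and Theorem 1(b) gives $x_i\to z$. ∎

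For example, a convex piecewise linear function with a minimizer has linear growth, by Hoffman's error bound. On every such function, the values $f(x_i)$ therefore converge R-linearly in the number of evaluations, with no tuning.

**Theorem 3** Let Assumption A hold on the level set. For every $0<\varepsilon<\Delta_1$, Algorithm 2 stops at a minimizer or produces $x_i$ with $f(x_i)-f^*\le\varepsilon$ within $C_{\delta,\sigma}\Phi(\varepsilon)$ iterations, where $C_{\delta,\sigma}$ depends only on $\delta$ and $\sigma$.

**Proof** Condition (11) holds by definition. To check (12), number the iterations of cycle $i$ as $1,\dots,T$. Put $u_0=0$ and $S=\sum_{k\le T}\|g_k\|^{-2}$.

As in [4], (3) and (6) give $r_1=1$ and $|r_k-1|\le\sigma r_{k-1}$. By induction, $\underline r\le r_k\le1/(1-\sigma)\le2$. Moreover,

$$\|u_k\|^2=\|u_{k-1}\|^2+\frac{2r_k-1}{\|g_k\|^2},$$

so $\|u_k\|\le\sqrt{3S}$. The first condition in (3) reads

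$$f(y_k)-f(y_{k+1})\ge\delta r_k\frac{\|y_{k+1}-y_k\|}{\|u_k\|}. \tag{17}$$

Hence the path of the cycle has length $\Lambda\le\sqrt{3S}\,D_i/(\delta\underline r)$.

Let $z$ be the minimizer nearest to $x_i$. Convexity and summation by parts give

$$\begin{aligned}S(\Delta_i-D_i)&\le\sum_{k\le T}(u_k-u_{k-1})^T(z-y_k)\\&=u_T^T(z-y_T)+\sum_{k<T}u_k^T(y_{k+1}-y_k)\\&\le\sqrt{3S}\,\big(\|z-x_i\|+2\Lambda\big)\\&\le\sqrt{3S}\,\rho(\Delta_i)+\frac{6SD_i}{\delta\underline r}.\end{aligned}$$

If $E_i=KD_i<\Delta_i$, it follows that $S\Delta_i/2\le\sqrt{3S}\,\rho(\Delta_i)$. Thus

$$T\le G^2S\le12G^2\rho(\Delta_i)^2/\Delta_i^2.$$

Lemmas 1 and 2 complete the proof. ∎

## 4. Lower Bound

We now show that $\Phi(\varepsilon)$ is needed even by a method that knows all the constants. A query returns the value and one subgradient at a point. The output of the method is counted as a query.

**Theorem 4** Let $G,R>0$ and $0<\varepsilon\le GR/8$. Let $\omega\ge0$ be convex, with $\omega(0)=0$ and Lipschitz constant at most $G/8$ on $[0,R]$. For all sufficiently large $n$ and every deterministic method, there are a convex $G$-Lipschitz function $f$ on $R^n$ and a choice of subgradients such that:

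(a) $f^*=0$, $\operatorname{dist}(x_1,X^*)\le R$, and $f(x)\ge\omega(\operatorname{dist}(x,X^*))$ whenever $\operatorname{dist}(x,X^*)\le R$;

(b) $f\ge\varepsilon$ at each of the first $\lceil\Phi(\varepsilon)/128\rceil$ queries.

**Proof** Take $x_1=0$, and continue $\omega$ beyond $R$ with slope $G/8$. Write $\omega_\varepsilon=\max\{\omega,\varepsilon\}$. Starting from $s_1=R$, and as long as $s_k\ge8\varepsilon/G$, define

$$t_k=\frac{4\omega_\varepsilon(s_k)}G\le\frac{s_k}2,\qquad s_{k+1}=\sqrt{s_k^2-t_k^2}.$$

Since $t_k\ge4\varepsilon/G$, there is a last index $N\ge1$ with $s_N\ge8\varepsilon/G$.

From $s_k-s_{k+1}\le t_k$ we get $\omega_\varepsilon(s_{k+1})\ge\omega_\varepsilon(s_k)/2$. So each interval $[s_{k+1},s_k]$ contributes at most $64$ to (5). The same holds for $[0,s_{N+1}]$. Hence

$$\Phi(\varepsilon)\le64(N+1)\le128N.$$

Let $n\ge2N+1$. When the $k$-th query $y_k$ arrives, choose a unit vector $e_k$ orthogonal to $y_1,\dots,y_k$ and $e_1,\dots,e_{k-1}$. Put

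$$z_k=\sum_{l<k}t_le_l,\qquad b_k=\sqrt{\|y_k-z_k\|^2+s_k^2},$$

choose $a_k\in\partial\omega(b_k)\subset[0,G/8]$, and define

$$\ell_k(x)=\omega(b_k)+\omega_\varepsilon(s_k)+\frac{a_k}{b_k}(y_k-z_k)^T(x-y_k)-\frac G2e_k^Tx.$$

Answer with $\max_{l\le k}\ell_l(y_k)$ and the gradient of the first $\ell_l$ that attains it.

After $N$ queries, choose a unit vector $e_{N+1}$ orthogonal to all the $y_k$ and $e_k$, and set

$$x^*=\sum_{k\le N}t_ke_k+s_{N+1}e_{N+1},\qquad f(x)=\max\{\omega(\|x-x^*\|),\ell_1(x),\dots,\ell_N(x)\}.$$

Then $f$ is convex and $G$-Lipschitz, and $\|x^*\|=R$. The vector $x^*-z_k$ has norm $s_k$ and is orthogonal to $z_k,y_1,\dots,y_k$. In particular, $b_k=\|y_k-x^*\|$.

Since $(y_k-z_k)^T(x^*-y_k)=s_k^2-b_k^2\le b_k(s_k-b_k)$, we have

$$\ell_k(x^*)\le\omega(b_k)+a_k(s_k-b_k)-\omega_\varepsilon(s_k)\le\omega(s_k)-\omega_\varepsilon(s_k)\le0.$$

Thus $f(x^*)=0=f^*$, and (a) follows.

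For $l\le k$, orthogonality gives

$$(y_k-z_k)^T(y_l-y_k)=(y_k-x^*)^T(y_l-y_k)\le b_k(b_l-b_k).$$

Therefore

$$\ell_k(y_l)\le\omega(b_l)+\omega_\varepsilon(s_k)\le\omega(b_l)+\omega_\varepsilon(s_l)=\ell_l(y_l).$$

So neither the later pieces nor the term $\omega(\|x-x^*\|)$ changes an earlier answer. All answers are correct for $f$, and $f(y_l)\ge\ell_l(y_l)\ge\varepsilon$ for $l\le N$. This proves (b). ∎

## 5. The Threshold for Fixed Damping Parameters

We return to the method (2)–(4) of [3], with any $0<\delta<\sigma<1$. The equation $r=1+\sigma r\Theta(r)$ is equivalent, for $r>0$, to

$$(r-1)(1+\mu+\mu r)=\sigma(\mu-\lambda)r.$$

It has a unique positive root $\bar r$, which exceeds one and increases continuously with $\sigma$. Put

$$\bar\theta=\Theta(\bar r),\qquad c_*^2=\frac{(1-\bar\theta)(1+\sigma)\bar r}2=\frac{(1-\bar\theta)(1+\sigma)}{2(1-\sigma\bar\theta)}<1. \tag{18}$$

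**Theorem 5** (a) Let $f$ be locally Lipschitz with $\{x:f(x)\le f(y_1)\}$ bounded. Every infinite run of (2)–(4) has a cluster point $\bar y$ with

$$\min_{g\in\partial f(\bar y)}\|g\|\le c_*\max_{g\in\partial f(\bar y)}\|g\|. \tag{19}$$

(b) For every $0<c<c_*$ there are a convex piecewise linear function on $R^2$ with bounded level sets, and a run with all $\alpha_k>0$, such that the iterates converge to a point where (19) fails with $c$ in place of $c_*$.

**Proof** Put $\sigma_k=g_k^Td_{k-1}/g_{k-1}^Td_{k-1}\in[-\sigma,\sigma]$. By (6),

$$-g_k^Tu_{k-1}=\sigma_kr_{k-1},\qquad r_k=1+\sigma_kr_{k-1}\Theta(r_{k-1}). \tag{20}$$

For $r>0$, the function $r\Theta(r)$ is increasing and less than one. By induction, $1-\sigma\le r_k\le\bar r$ and $\bar\theta\le\theta_k\le\Theta(0)<1$.

(a) If $\liminf\|g_k\|=0$, some cluster point is stationary, because $\partial f$ has a closed graph. Otherwise $\{u_k\}$ is bounded by (6). Then (17) shows that the path has finite length, so $y_k\to\bar y$.

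Suppose that (19) fails. By separation and upper semicontinuity, there are a unit vector $v$ and numbers $a>c_*b>0$ with $-g_k^Tv\ge a$ and $\|g_k\|\le b$ for large $k$. Put

$$\eta=(1+\sigma)\bar r,\qquad q=\eta v/a,\qquad w_k=u_k+u_{k-1}.$$

Then $-g_k^Tw_k\le\eta$ by (20), and $g_k^Tq\le-\eta$. We can write (6) as

$$(1+\theta_k)(u_k-u_{k-1})=-(1-\theta_k)w_k-\frac{2g_k}{\|g_k\|^2}.$$

Take the inner product with $w_k-2q$, and use $-w_k^T(w_k-2q)\le\|q\|^2$. This gives

$$\begin{aligned}(1+\theta_k)\big(\|u_k-q\|^2-\|u_{k-1}-q\|^2\big)&\le(1-\bar\theta)\frac{\eta^2}{a^2}-\frac{2\eta}{b^2}\\&=2\eta\Big(\frac{c_*^2}{a^2}-\frac1{b^2}\Big)<0.\end{aligned}$$

Thus $\|u_k-q\|^2$ falls by a fixed positive amount at every late iteration, which is impossible.

(b) Choose $\sigma'\in(\delta,\sigma)$, and let $r',\theta',c'$ be the values of $\bar r,\bar\theta,c_*$ for $\sigma'$. By continuity we may assume $c'>c$. With $s=\sqrt{1-c'^2}$, put

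$$g^\pm=(\pm s,c'),\qquad u^\pm=-\Big(\frac{\pm s}{1+\theta'},\frac{c'}{1-\theta'}\Big).$$

Using $r'=1+\sigma'\theta'r'$ and (18), one checks that

$$\|g^\pm\|=1,\quad u^\pm=\theta'u^\mp-g^\pm,\quad (g^\pm)^Tu^\pm=-r',\quad (g^\mp)^Tu^\pm=-\sigma'r'. \tag{21}$$

This is a periodic orbit of (4) and (6) that satisfies the second condition in (3). We first lead the method into it.

With $\sigma_k=\sigma$, the sequence (20) increases from $1$ to $\bar r>r'$. Hence there are $\sigma_2,\dots,\sigma_m\in(0,\sigma]$ that give $r_m=r'$. Define

$$g_m=\frac{g^++\theta'g^-}{1+\sigma'\theta'},\qquad g_{k-1}=\frac{g_k}{\sigma_k}\quad(2\le k\le m).$$

These vectors are negative multiples of $u^+$, and $g_m^Tu^+=-r'$. So $u_1,\dots,u_m$ are positive multiples of $u^+$, and $u_m=u^+$.

Let $\varphi$ be the convex piecewise linear function with $\varphi(\xi)=\xi$ for $\xi\le0$ and slope $\|g_k\|/\|g_m\|$ on $[m-k-1,m-k]$ for $k<m$, continued linearly to the right. Set

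$$f(x)=\max\{(g^+)^Tx,\ (g^-)^Tx,\ \varphi(g_m^Tx)\}.$$

For $k\le m$, take $y_k=-(m-k)u^+/r'$. The third term is active at these points, $g_k\in\partial f(y_k)$, and $f(y_{k+1})-f(y_k)=g_k^T(y_{k+1}-y_k)$ for $k<m$. Thus (3) holds up to $y_m=0$.

From there, take

$$y_{m+j+1}=y_{m+j}+\xi_ju_{m+j}/r',\qquad \xi_0=1,\qquad \xi_j=3\cdot2^{-j}\quad(j\ge1),$$

with $u_{m+j}$ alternating between $u^+$ and $u^-$. By (21), step $j$ lowers both $(g^+)^Tx$ and $(g^-)^Tx$ by at least $\sigma'\xi_j$. Where both are negative, the third term is strictly below their maximum, since $1+\theta'>1+\sigma'\theta'$. Hence $f$ falls by at least $\sigma'\xi_j>\delta\xi_j$, which is the first condition in (3). Moreover,

$$(g^--g^+)^Ty_{m+j+1}=(1-\sigma')(-1/2)^j,$$

so the gradients alternate as (21) requires.

Since $\sum\xi_j<\infty$, the iterates converge. At the limit, $\partial f$ is the segment $[g^-,g^+]$, whose least norm is $c'>c$ and whose greatest norm is $1$. Finally, replace $f$ by $\max\{f,\|x\|_\infty-B\}$ with $B$ large. This makes the level sets bounded and changes nothing near the run. ∎

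For the values tested in [3], namely $\lambda=0.2$, $\mu=0.5$ and $\sigma=0.1$, formula (18) gives $c_*\approx0.689$. With these values the method can converge to a point of a convex function where every subgradient has at least $68\%$ of the length of the longest one.
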